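\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf A Short Proof of Full Implementation for Two Distributed Network Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed mechanism, the rate and the tax of an agent are computed from her own message and those of her neighbors. Heydaribeni and Anastasopoulos designed two such mechanisms, for unicast and for multirate multicast networks whose agents communicate over a tree. They proved that each has infinitely many Nash equilibria, all efficient, individually rational and weakly budget balanced.

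We give one short proof for both mechanisms. An inequality at the agent with the highest price yields price agreement and complementary slackness together. Conversely, at competitive prices each tax is a linear payment plus a sum of squares, which rules out all deviations at once. No Hessian or stationarity condition is used.

We keep the original mechanisms and assumptions on the tree, and fix a convention for the zero denominators that they leave undefined. Valuations are continuous, increasing and strictly concave, and need not be differentiable.
\end{abstract}

\section{Introduction}

A designer who shares link capacities among strategic users would like to maximize the sum of their valuations, but does not know those valuations. Mechanism design addresses this by asking for messages and attaching a rate and a tax to each message profile. The optimum is fully implemented if the resulting game has a Nash equilibrium (NE) and every NE produces the optimal rates.

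Heydaribeni and Anastasopoulos~\cite{HA} showed that full implementation is possible when each agent hears only her neighbors in a tree, with a message space whose dimension is linear in the number of agents. Their Theorem~1 treats the unicast transmission protocol (UTP), and their Theorem~2 the multirate multicast transmission protocol (MMTP). The proofs take ten lemmas. They compute the Hessian of each utility, derive best responses, and match these with two systems of Karush--Kuhn--Tucker (KKT) conditions.

This paper proves both theorems in full by a shorter argument. The savings have four sources. (a) Both taxes are instances of one formula, so a single proof covers both protocols. (b) One kind of deviation, lowering a bid slightly, gives all the agreement and slackness conditions on prices. (c) At competitive prices the penalties form a sum of squares, whatever the deviating agent sends, so concavity of the game is not needed. (d) We use the optimality of an agent's demand directly, without differentiating it. Efficiency then follows by adding inequalities, and individual rationality by comparison with zero demand. The only outside result we invoke is the existence of Lagrange multipliers, on which~\cite{HA} also relies.

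\subsection{Relevant Literature}

The closest work is~\cite{HA}, with its conference versions~\cite{HAu,HAm}. We know of no other proof of these theorems. The mechanisms build on radial allocation~\cite{SAm,SAg} and on the distributed mechanisms of~\cite{SAd}. Several ingredients below come from~\cite{HA}: the observation that an agent controls neither her unit price nor her scaling factor, the induction along the tree, the downward deviation by an agent with a high price, and the candidate equilibrium.

Identifying Nash equilibria with Walrasian or Lindahl equilibria goes back to Hurwicz~\cite{Hur}; see~\cite{ST} for a network mechanism in this tradition. Our Lemma~\ref{welfare} is a case of the two classical welfare theorems~\cite[Ch.~16]{MWG}. Its unicast form appears in Kelly~\cite{Kel}, and the multicast problem is studied in~\cite{KST}. We prove it for completeness, by the standard expansion of a sum of maxima into linear constraints.

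Later analyses of related mechanisms, such as~\cite{WA} for energy communities and~\cite{GSK} for a family of centralized quadratic payments, also proceed by matching KKT conditions.

Sections~\ref{model} and~\ref{mech} define the model and the mechanisms, and Section~\ref{example} gives an example. Section~\ref{props} states the theorem and derives it from four lemmas. Section~\ref{relax} treats the variant in~\cite{HA} that drops one assumption on the tree, and Section~\ref{concl} compares the two proofs. The lemmas are proved in the Appendix.

\section{Model}\label{model}

There are finite sets $\cN=\{1,\dots,N\}$ of agents and $\cL$ of links. Link $l$ has capacity $c^l>0$. Agent $i$ uses a nonempty set $\cL_i$ of links, and the set $\cN^l$ of users of link $l$ has at least two members. The valuation $v_i:\R_+\to\R$ is continuous, increasing and strictly concave, hence strictly increasing. The model of~\cite{HA} requires in addition that $v_i$ be twice continuously differentiable and, for MMTP, that two groups use each link.

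\subsection{Transmission Protocols (UTP and MMTP)}

Under MMTP the agents are partitioned into groups, and a link carries one stream per group, at the largest rate among the members who use it. Under UTP every group is a single agent. The groups induce a partition $\cP^l$ of $\cN^l$ into \emph{blocks}, and $G_i^l$ denotes the block containing $i$. In both cases the load of link $l$ is
\[
F^l(x)=\sum_{G\in\cP^l}\max_{j\in G}x_j ,
\]
and the designer's problem is
\begin{equation}\label{CP}
\max_{x\in\R_+^N}\ \sum_{i\in\cN}v_i(x_i)\quad\text{s.t.}\quad F^l(x)\le c^l\ \ \forall l\in\cL .
\end{equation}
The feasible set is compact and convex, so there is a unique solution $x^*$. Some link is full at $x^*$, since otherwise all rates could be raised.

\subsection{Competitive Equilibrium}

A feasible $x$ and prices $\mu_i^l\ge0$, for $i\in\cN$ and $l\in\cL_i$, form a \emph{competitive equilibrium} if the following hold.
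\begin{itemize}
\item[C1.] Each $x_i$ maximizes $v_i(\xi)-\xi\sum_{l\in\cL_i}\mu_i^l$ over $\xi\ge0$.
\item[C2.] For each $l$, the sum $\sum_{j\in G}\mu_j^l$ has the same value $\lambda^l$ for all $G\in\cP^l$, and $\lambda^l(c^l-F^l(x))=0$.
\item[C3.] For each $i$ and $l\in\cL_i$, $\mu_i^l(\max_{j\in G_i^l}x_j-x_i)=0$.
\end{itemize}
Thus only full links have a positive price, and within each block that price is shared by the agents with the largest rate.

\section{Distributed Mechanism}\label{mech}

We restate the mechanisms of~\cite[Sec.~III]{HA} in a common notation. Agent $i$ sends a message $m_i$, receives the rate $\hat x_i(m)$ and pays $\hat t_i(m)$. Her utility is $\hat u_i(m)=v_i(\hat x_i(m))-\hat t_i(m)$. As in~\cite{HA}, equilibria are in pure strategies.

\subsection{Message-Exchange Network}

The agents are the vertices of a tree, and $\cN(i)$ is the set of neighbors of $i$. Each agent has a designated neighbor $\phi(i)$, and $\cI_i=\{j:\phi(j)=i\}$.

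\begin{assumption}\label{conn}
(UTP/MMTP) Each set $\cN^l$ induces a connected subgraph of the tree.
\end{assumption}

\begin{assumption}\label{lead}
(MMTP) Each block $G\in\cP^l$ has a designated member, its \emph{leader}, who is adjacent to all its other members.
\end{assumption}

\subsection{Message Components}

We divide the components of $m_i$ into bids and reports. The \emph{bids} are a demand $y_i\ge0$ and, for each $l\in\cL_i$, a price $p_i^l\ge0$ and (in MMTP only) a number $a_i^l>0$. The \emph{reports} are listed in Table~\ref{reports}. Each has a \emph{target}, the value that the tax encourages it to take. The reports $a_{i,j}^l$ range over $(0,\infty)$ and all others over $\R_+$. In~\cite{HA}, the MMTP components $p_i^l,a_i^l$ carry an extra superscript $1$, and $p_{i,j}^l,a_{i,j}^l$ a superscript $2$.

\begin{table}[ht]
\caption{Reports of agent $i$ and their targets}
\label{reports}
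\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccc}
\hline\hline
Protocol & Report & Indices & Target\\
\hline
both & $q_{i,j}$ & $j\in\cI_i$ & $y_j$\\
both & $n_{i,j}^l$ & $j\in\cN(i)$, $l\in\cL$ & $\tilde n_{i,j}^l$\\
MMTP & $p_{i,j}^l,\ a_{i,j}^l$ & $j\in\cI_i$, $l\in\cL_j$ & $p_j^l,\ a_j^l$\\
MMTP & $z_i^{1,l},\ z_i^{2,l}$ & $i$ leads $G_i^l$ & $\bar z_i^{1,l},\ \bar z_i^{2,l}$\\
MMTP & $s_i^l,\ w_i^l$ & $l\in\cL_i$ & $\tilde s_i^l,\ \tilde w_i^l$\\
\hline
\end{tabular}
\end{table}

In both protocols we put $s_i^l=\tilde s_i^l=0$ for $l\notin\cL_i$, and
\begin{equation}\label{ntarget}
\tilde n_{i,j}^l=s_j^l+\sum_{h\in\cN(j)\setminus\{i\}}n_{j,h}^l .
\end{equation}
The remaining symbols are defined as follows for $l\in\cL_i$.

\subsubsection{UTP}
There are no reports $s$ or $w$. We use these letters as abbreviations: $s_i^l=y_i$, $\tilde s_i^l=q_{\phi(i),i}$ and $w_i^l=p_i^l$.

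\subsubsection{MMTP}
If $i$ leads $G_i^l$, list the numbers $q_{\phi(i),i}$ and $y_j$, $j\in G_i^l\setminus\{i\}$. Then $\bar z_i^{1,l}$ is the largest entry, $\bar z_i^{2,l}$ is the number of times it occurs, and
\[
\tilde w_i^l=p_{\phi(i),i}^l+\sum_{j\in G_i^l\setminus\{i\}}p_j^l .
\]
If the leader is $g\ne i$, then $(\bar z_i^{1,l},\bar z_i^{2,l},\tilde w_i^l)=(z_g^{1,l},z_g^{2,l},w_g^l)$. In either case
\[
\tilde s_i^l=q_{\phi(i),i}\,\mathbf 1\{q_{\phi(i),i}=\bar z_i^{1,l}\}\big/\bar z_i^{2,l}.
\]

\subsection{Allocation Functions}

Agent $i$ receives $\hat x_i=r_iy_i$, where
\begin{equation}\label{alloc}
r_i=\min_{l\in\cL:\,f_i^l>0}\frac{c^l}{f_i^l},\qquad
f_i^l=\tilde s_i^l+\sum_{j\in\cN(i)}\tilde n_{i,j}^l .
\end{equation}
Two cases are left undefined in~\cite{HA}. We set $r_i=1$ if $f_i^l=0$ for all $l$, and $\tilde s_i^l=0$ if $\bar z_i^{2,l}=0$. Any positive constant in the first case, and any nonnegative constant in the second, would serve equally well.

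\subsection{Tax Functions}

Let $Q_i$ be the sum of $(\text{report}-\text{target})^2$ over the reports of agent $i$; in UTP the terms for $q_{i,j}$ are counted $|\cL_i|$ times. For $l\in\cL_i$, let $\bar w_i^l$ be the average of $w_j^l$ over $j\in\cN(i)\cap\cN^l$. This set is nonempty by Assumption~\ref{conn}. Both taxes of~\cite{HA} take the form
\begin{align}
\hat t_i={}&\hat x_i\sum_{l\in\cL_i}\pi_i^l+Q_i\nonumber\\
&+\sum_{l\in\cL_i}\Big[(e_i^l)^2+A_i^le_i^l+B_i^l(p_i^l-\pi_i^l)\Big],\label{tax}
\end{align}
where
\[
e_i^l=\hat w_i^l-\bar w_i^l,\qquad A_i^l=\bar w_i^l\,(c^l-r_if_i^l)^2\ge0 .
\]

\subsubsection{UTP}
Here $\pi_i^l=\bar w_i^l$, $\hat w_i^l=p_i^l$ and $B_i^l=0$.

\subsubsection{MMTP}
Here $\pi_i^l=p_{\phi(i),i}^l$ and
\begin{align*}
\hat w_i^l&=\tilde w_i^l+(p_i^l-p_{\phi(i),i}^l)+(a_i^l-a_{\phi(i),i}^l),\\
B_i^l&=\pi_i^l\,(\bar z_i^{1,l}-q_{\phi(i),i})^2 .
\end{align*}
Substituting $\tilde w_i^l$ gives the two expressions for $\hat w_i^l$ that~\cite{HA} uses for leaders and for other agents.

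\section{A Concrete Example with MMTP}\label{example}

This section is an illustration and is not used in the proof. Three agents share one link of capacity $1$, whose index we omit. The groups are $\{1,2\}$, led by agent $1$, and $\{3\}$. Agent $1$ is adjacent to the other two, and $v_i(\xi)=3i\ln(1+\xi)$. Then $x=(\frac12,\frac12,\frac12)$ and $\mu=(2,4,6)$ form a competitive equilibrium with $\lambda=6$.

Take the bids $y=a=(1,1,1)$ and $p=\mu$, and let every report equal its target. This gives $s=(\frac12,\frac12,1)$, $w_i=6$, $f_i=2$, $r_i=\frac12$ and $A_i=B_i=0$. With the other messages fixed, the utility of agent $2$ from an arbitrary message is
\begin{equation}\label{ex}
\big[6\ln(1+y_2/2)-2y_2\big]-Q_2-(p_2+a_2-5)^2 .
\end{equation}
Her prescribed message maximizes the bracket and makes every square vanish, so it is a best response. The general existence proof works in the same way.

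Notice that~\eqref{ex} is constant along $p_2+a_2=5$. The MMTP utility is therefore not strictly concave in an agent's own message, contrary to~\cite[Lemma~1]{HA}. The slip is harmless there, because ordinary concavity holds and suffices. We use neither property.

\section{Mechanism Properties}\label{props}

The following is read off from the definitions in Section~\ref{mech}.

\begin{fact}\label{indep}
The targets of agent $i$'s reports, and the quantities $r_i,\pi_i^l,\bar w_i^l,A_i^l,B_i^l$, depend only on her neighbors' messages and not on $m_i$. Her reports enter $\hat u_i$ only through $Q_i$, and $y_i$ enters only through $\hat x_i$. Every target is an admissible value of its report.
\end{fact}

In particular, both mechanisms are distributed. The next statement contains Theorems~1 and~2 of~\cite{HA}.

\begin{theorem}\label{main}
(Full Implementation, Individual Rationality and Weak Budget Balance) In the model of Section~\ref{model}, consider the UTP mechanism under Assumption~\ref{conn}, or the MMTP mechanism under Assumptions~\ref{conn} and~\ref{lead}. The induced game has infinitely many NE. Every NE $m$ satisfies $\hat x(m)=x^*$ and
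\[
\hat u_i(m)\ge v_i(0),\qquad \hat t_i(m)\ge0\qquad\forall i\in\cN .
\]
In particular, $\sum_{i}\hat t_i(m)\ge0$.
\end{theorem}

The lemmas below are stated under the hypotheses of the theorem. Call a message profile \emph{truthful} if every report equals its target. The first lemma records what the reports compute in that case.

\begin{lemma}\label{truth}
(Truthful Profiles) Every choice of bids extends to exactly one truthful profile. At this profile $f_i^l=F^l(y)$ for all $i$ and $l$. Moreover, for $l\in\cL_i$,
\begin{equation}\label{values}
\hat w_i^l=w_i^l=\sum_{j\in G_i^l}p_j^l,\qquad
B_i^l=p_i^l\Big(\max_{j\in G_i^l}y_j-y_i\Big)^2,
\end{equation}
and $\pi_i^l=p_i^l$ whenever $e_i^l=0$.
\end{lemma}

The second lemma is the main step. It shows that the price bids at any NE are competitive prices.

\begin{lemma}\label{nec}
(Prices at NE) Every NE $m$ is truthful, $(\hat x(m),p)$ is a competitive equilibrium, and $\hat t_i(m)=\hat x_i(m)\sum_{l\in\cL_i}p_i^l$.
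\end{lemma}

The third concerns only problem~\eqref{CP}.

\begin{lemma}\label{welfare}
(Welfare Theorems) A competitive equilibrium exists, and every competitive equilibrium has allocation $x^*$.
\end{lemma}

The last lemma turns competitive prices back into NE.

\begin{lemma}\label{suff}
(Existence of NE) If $(x^*,\mu)$ is a competitive equilibrium and $\kappa>0$, then every truthful profile with $y=\kappa x^*$ and $p=\mu$ is a NE.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Lemmas~\ref{truth}, \ref{welfare} and~\ref{suff} give a NE for each $\kappa>0$. These are distinct because $x^*\ne0$. Now let $m$ be any NE. Lemmas~\ref{nec} and~\ref{welfare} give $\hat x(m)=x^*$ and $\hat t_i(m)=x_i^*\sum_{l\in\cL_i}p_i^l\ge0$. Taking $\xi=0$ in C1 gives $\hat u_i(m)\ge v_i(0)$.
\end{IEEEproof}

At a NE the reports are truthful and $y\ne0$. Hence neither default value chosen after~\eqref{alloc} is used there. By their definitions, $f_i^l$ and $\bar z_i^{2,l}$ do not depend on $m_i$, so the defaults do not enter the utility of a deviating agent either. The theorem therefore also holds if one chooses no defaults and excludes profiles with undefined utilities from being equilibria.

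\section{Relaxing Assumption~\ref{conn} on the Message-Exchange Network}\label{relax}

To dispense with Assumption~\ref{conn}, the mechanisms are modified in~\cite[Sec.~VI]{HA}, where the corresponding result is stated without a detailed proof. Let $\hat\cN^l$ be the vertex set of the smallest subtree containing $\cN^l$, and call $i\in\hat\cN^l\setminus\cN^l$ a \emph{relay} for link $l$. A relay makes an extra bid $w_i^l\ge0$ and pays an extra $(e_i^l)^2+A_i^le_i^l$, with $\hat w_i^l=w_i^l$. All averages $\bar w_i^l$ are now taken over $\cN(i)\cap\hat\cN^l$.

Theorem~\ref{main} holds for these mechanisms without Assumption~\ref{conn}. Indeed, Fact~\ref{indep} and Lemmas~\ref{truth} and~\ref{welfare} are unaffected. In the proof of Lemma~\ref{nec}, inequality~\eqref{loww} also holds for a relay, who can lower $w_i^l$ directly. The argument that follows it then runs on the connected set $\hat\cN^l$ and gives $e_i^l=A_i^l=0$ there, so the extra payments vanish. In Lemma~\ref{suff}, let each relay bid $\lambda^l$. Then her $e_i^l$ and $A_i^l$ are zero, and her extra payment is one more square in~\eqref{squares}.

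\section{Discussion and Conclusion}\label{concl}

The proof above relates to that of~\cite{HA} as follows. The bookkeeping in Lemmas~2--4 of~\cite{HA} is retained, and is done once for both protocols. The five separate arguments about prices in its Lemmas~5 and~6 are replaced by~\eqref{lower} and one look at the highest price. Its concavity lemma, its two stationarity lemmas, its concavity argument for individual rationality, and its auxiliary problem with group rates are not needed. Its gradient test for existence is replaced by the identity~\eqref{squares}.

The argument also shows where each hypothesis is used. Acyclicity serves to add up the loads, connectivity of $\cN^l$ spreads the highest price, and concavity of the valuations is needed only for the optimization problem. Like the theorems of~\cite{HA}, the result describes equilibria and does not address how agents would reach them.

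\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{truth}}

For adjacent $i$ and $j$, let $T_{ij}$ be the set of agents on $j$'s side of the edge $ij$. It is the disjoint union of $\{j\}$ and the sets $T_{jh}$, $h\in\cN(j)\setminus\{i\}$. Order the reports that are present as follows: first $q_{i,j},p_{i,j}^l,a_{i,j}^l$; then the leaders' $z$ and $w$; then $s$ and the remaining $w$; and last the $n_{i,j}^l$, by increasing $|T_{ij}|$. Each target involves only bids and earlier reports. Hence there is exactly one truthful extension.

At this profile in MMTP, $\bar z_i^{1,l}$ is the largest demand in $G_i^l$, $\bar z_i^{2,l}$ is its multiplicity, $\tilde w_i^l=\sum_{j\in G_i^l}p_j^l$, and $\pi_i^l=p_i^l$. This gives~\eqref{values}. In UTP, \eqref{values} holds by definition, and $p_i^l-\pi_i^l=e_i^l$.

In both protocols, the numbers $s_i^l=\tilde s_i^l$ split the largest demand of each block equally among the agents who make it. Thus $\sum_{h\in\cN}s_h^l=F^l(y)$. Induction on $|T_{ij}|$ in~\eqref{ntarget} gives $\tilde n_{i,j}^l=\sum_{h\in T_{ij}}s_h^l$. The sets $T_{ij}$, $j\in\cN(i)$, partition $\cN\setminus\{i\}$, so $f_i^l=F^l(y)$. \hfill$\blacksquare$

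\subsection{Proof of Lemma~\ref{nec}}

Let $m$ be a NE and put $x=\hat x(m)$. By Fact~\ref{indep}, moving a report to its target removes a square from the sender's tax and leaves the rest of her utility unchanged. So $m$ is truthful. By Lemma~\ref{truth}, all $r_i$ have a common value $r>0$. Hence $x=ry$ and $F^l(x)=rf_i^l\le c^l$, so $x$ is feasible.

If agent $i$ lowers $p_i^l$ by $\epsilon$, her rate stays the same and her tax~\eqref{tax} changes by $\epsilon^2-\epsilon(2e_i^l+A_i^l+B_i^l)$. Lowering $a_i^l$ has the same effect without the term $B_i^l$. No small admissible $\epsilon>0$ can reduce her tax, so
\begin{subequations}\label{lower}
\begin{align}
2e_i^l+A_i^l+B_i^l&\le0\quad\text{if }p_i^l>0,\label{lowp}\\
2e_i^l+A_i^l&\le0\quad\text{if }w_i^l>0.\label{loww}
\end{align}
\end{subequations}
In UTP the two statements coincide. In MMTP the second holds because $a_i^l>0$ can always be lowered.

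Fix $l$ and let $\lambda^l=\max_{i\in\cN^l}w_i^l$. Suppose that $\lambda^l>0$, and take any $i\in\cN^l$ with $w_i^l=\lambda^l$. Both $e_i^l=\lambda^l-\bar w_i^l$ and $A_i^l$ are nonnegative, so by~\eqref{loww} both are zero. Then the average $\bar w_i^l$ equals the maximum, so every neighbor of $i$ in $\cN^l$ also attains the maximum. By Assumption~\ref{conn},
\begin{equation}\label{cons}
w_i^l=\lambda^l,\qquad e_i^l=A_i^l=0\qquad\forall i\in\cN^l .
\end{equation}
If $\lambda^l=0$, then~\eqref{cons} is immediate.

Since $A_i^l=\lambda^l(c^l-F^l(x))^2$, equations~\eqref{values} and~\eqref{cons} give C2. If $p_i^l>0$, then~\eqref{lowp} now reads $B_i^l\le0$, which gives C3 by~\eqref{values}. Finally, $e_i^l=0$ implies $\pi_i^l=p_i^l$, so the tax equals $x_i\sum_{l\in\cL_i}p_i^l$. By changing $y_i$ alone, agent $i$ can obtain any rate $\xi\ge0$ and pay $\xi\sum_{l\in\cL_i}p_i^l$. This gives C1. \hfill$\blacksquare$

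\subsection{Proof of Lemma~\ref{welfare}}

Let $(x,\mu)$ be a competitive equilibrium. For any feasible $x'$,
\[
\sum_{i\in\cN^l}\mu_i^lx_i'\le\lambda^lF^l(x')\le\lambda^lc^l ,
\]
and by C2 and C3 both inequalities are equalities at $x'=x$. Summing C1 over the agents therefore gives
\[
\sum_{i\in\cN}\big(v_i(x_i')-v_i(x_i)\big)\le\sum_{l\in\cL}\sum_{i\in\cN^l}\mu_i^l(x_i'-x_i)\le0 .
\]
Hence $x=x^*$.

For existence we use the Lagrange multiplier theorem~\cite[Sec.~8.3, Thm.~1]{Lue} in the following form. \emph{Suppose that $x^*$ maximizes a concave function $V:\R_+^N\to\R$ subject to finitely many constraints $g_k(x)\le b_k$, with $g_k$ linear and $b_k>0$. Then there are $\nu_k\ge0$ such that $x^*$ maximizes $V-\sum_k\nu_kg_k$ over $\R_+^N$, and $g_k(x^*)=b_k$ whenever $\nu_k>0$.}

The constraint $F^l(x)\le c^l$ says that $\sum_{i\in S}x_i\le c^l$ for every set $S$ consisting of one agent from each block of $\cP^l$. Let $\nu_S^l$ be multipliers for these linear constraints, with $V(x)=\sum_iv_i(x_i)$, and put
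\[
\mu_i^l=\sum_{S\ni i}\nu_S^l,\qquad\lambda^l=\sum_S\nu_S^l .
\]
Then $x^*$ maximizes $\sum_i\big(v_i(x_i)-x_i\sum_{l\in\cL_i}\mu_i^l\big)$ over $\R_+^N$, which is C1. Each $S$ meets each block once, so the prices in each block add up to $\lambda^l$. If $\nu_S^l>0$, then $c^l=\sum_{i\in S}x_i^*\le F^l(x^*)\le c^l$. So the link is full and every member of $S$ has the largest rate in her block. This gives C2 and C3. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{suff}}

Let $m$ be such a profile. By Lemma~\ref{truth}, $f_i^l=\kappa F^l(x^*)$. Since $x^*$ is feasible and fills some link, $r_i=1/\kappa$ and $\hat x(m)=x^*$. By Lemma~\ref{truth}, C2 and C3, we have $w_i^l=\lambda^l$, $e_i^l=A_i^l=B_i^l=0$ and $\pi_i^l=\mu_i^l$.

By Fact~\ref{indep}, agent $i$ cannot change $A_i^l$, $B_i^l$ or $\pi_i^l$. Whatever message she sends, her utility is therefore
\begin{equation}\label{squares}
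\Big[v_i(\hat x_i)-\hat x_i\sum_{l\in\cL_i}\mu_i^l\Big]-Q_i-\sum_{l\in\cL_i}(e_i^l)^2 .
\end{equation}
The message $m_i$ maximizes the bracket, by C1, and makes all the squares zero. So it is a best response. \hfill$\blacksquare$

\end{document}
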